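# Theory Revision with Spare Terms: Two Thresholds for Monotone DNF

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that revises an $m$-term DNF with membership and equivalence queries is ordinarily confined to hypotheses with at most $m$ terms. We ask what it gains from $r$ spare terms, which are discarded at the end. For monotone DNF over $n$ variables at revision distance $e$, the answer has two exact thresholds. If variables may be both added and deleted, the query complexity is quadratic in $m$ for $r<\lfloor e/3\rfloor$, linear for $\lfloor e/3\rfloor\le r<e$, and logarithmic for $r\ge e$. For $e\ge2$ and $e^2\le m\le n/2$, its value at $r=e$ is $\Theta(e^2\log m/\log e+e\log n)$. In the same range, with deletions only, it is $\Theta((e-r)m+e^2\log m/\log e)$ for every $r\le e$. All the algorithms run in polynomial time.

**Keywords:** theory revision, query learning, monotone DNF, hypothesis size, lower bounds

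## 1. Introduction

Suppose you maintain the rules by which a library lends its rare books. Each rule lists some conditions, and a reader who meets all the conditions of some rule gets the book. One day the curator lends a book to a visitor whom no rule admits. Some rule was written down wrongly, but which?

You could question the curator about every rule. More likely you would pin a note to the wall, "also lend to anyone like this visitor," and wait for the next complaint. The notes come down once the rules are right. How much room on the wall do you need?

In the query model of theory revision, as studied for DNF by Goldsmith, Sloan, and Turán (2002), there is no room at all. Hypotheses must be revisions of the initial formula, and no revision operator creates a term. Those authors exhibit a monotone DNF with $m$ terms for which locating a single deletion takes $m-1$ queries. Yet one note on the wall makes that formula easy. In this paper we treat the number of notes as a resource and determine how the query complexity depends on it.

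### 1.1. Related work

Revision with queries was introduced by Sloan and Turán (1999). To our knowledge, the best published bounds for arbitrary monotone DNF are those of Goldsmith, Sloan, and Turán (2002). They are $O(m^3e\log n)$ queries in general, $O(m^2+em)$ for deletions only, and the lower bound just mentioned. Later work treats other classes, including Horn, read-once and parity formulas (Goldsmith et al., 2004; Goldsmith & Sloan, 2005). At the other extreme, if hypotheses may be arbitrary functions, the halving algorithm (Littlestone, 1988) makes $O(e\log(mn))$ queries.

For learning from scratch, hypothesis size and query complexity are linked through certificates (Hegedüs, 1995; Hellerstein et al., 1996). Arias et al. (2006) prove quadratic lower bounds on certificates for monotone formulas by hiding a pair of terms that can be merged. We use that idea in Theorem 13. Theorems 12 and 14 are related to learning hidden matchings and partitions (Alon et al., 2004; Reyzin & Srivastava, 2007).

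Our algorithms take two steps from Goldsmith, Sloan, and Turán: intersecting a counterexample with the hypothesis terms, and intersecting it with each initial term in turn. The first also appears in the Horn algorithm of Angluin, Frazier, and Pitt (1992). We also use the folklore device of restarting a halving procedure when it runs out of candidates.

### 1.2. Overview of this paper

Throughout, $e$ bounds the revision distance, logarithms are to base 2, and
$$B=\frac{e^2\log m}{\log(e+1)}.$$
Table 1 gives the worst-case number of queries for $e\ge2$ and $e^2\le m\le n/2$.

*Table 1.* Revising monotone DNF with $r$ spare terms.

| Model | Spare terms | Queries |
|---|---|---|
| deletions-only | $0\le r\le e$ | $\Theta(B+(e-r)m)$ |
| general | $e/2\le r\le e$ | $\Theta(B+(e-r)m+e\log n)$ |
| general | $\lfloor e/3\rfloor\le r<e/2$ | $\Omega(em+e\log n)$ and $O(e^3m+e\log n)$ |
| general | $0\le r<\lfloor e/3\rfloor$ | $\Theta(m^2+e\log n)$ |

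The dependence on $e$ in the third row is not tight, but the dependence on $m$ is tight in every row. In particular, $e$ spare terms make every monotone DNF revisable with $\mathrm{poly}(e,\log m,\log n)$ queries, and $e-1$ spare terms do not.

Section 3 gives the algorithm for $r=e$, and Section 4 adapts it to smaller $r$. Section 5 proves the lower bounds. Section 6 shows that, over a wide range of parameters, even exponentially many spare terms save at most a factor $O(\log e)$ over $B$. It also shows that Section 3 does not extend to non-monotone DNF. Section 7 lists open problems.

## 2. Notation

We identify an instance with the set of variables that it turns on, and a monotone term with its set of variables. Thus $x$ satisfies $t$ when $t\subseteq x$. We write $x+v$ and $x-v$ for adding and removing one variable.

The initial formula is $\varphi=t_1\vee\dots\vee t_m$, and the target is $\psi$. Except in Section 6.2, both are monotone. A set is *positive* or *negative* according to its value under $\psi$. A *minterm* of a monotone function is a minimal set that it accepts; unless stated otherwise, the function is $\psi$. Every monotone DNF for a function has all its minterms among its terms. We assume $m\ge2$ and $1\le e\le m$.

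### 2.1. Revisions and parents

In the *deletions-only* model, an operation deletes a term, or deletes a variable from a term. In the *general* model it may also add a variable to a term. Fix a revision of $\varphi$ into $\psi$ with at most $e$ operations. We may assume:

**(N)** If a minterm is a term of $\varphi$, then its first occurrence in $\varphi$ is untouched.

To see this, let the first occurrence have index $j$, and suppose that another index $i$ is revised to $t_j$. Leave $j$ untouched, and give $i$ the fate that $j$ had. By the triangle inequality this takes no more operations. It also does not disturb the minterms already treated.

A minterm $T$ is *new* if it is not a term of $\varphi$. Its *parent* $\pi(T)$ is an index whose term is revised to $T$. Distinct new minterms have distinct parents. Writing $d(T)=|T\,\triangle\, t_{\pi(T)}|$, we have
$$d(T)\ge1,\qquad \sum_{T\text{ new}}d(T)\le e. \tag{1}$$

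### 2.2. Learning model

The query $\mathrm{MQ}(x)$ returns $\psi(x)$. The query $\mathrm{EQ}(h)$ returns either "Yes!" or an instance on which $h$ and $\psi$ differ. Algorithms are deterministic, are given $\varphi$ and $e$, and stop upon "Yes!".

A hypothesis with *$r$ spare terms* is the disjunction of a revision of $\varphi$ and at most $r$ arbitrary monotone terms. In the general model this means any monotone DNF with at most $m+r$ terms. All our lower bounds permit every such DNF, so those whose targets use only deletions hold in both models.

Spare terms are needed only temporarily. Removing the redundant terms from the last hypothesis leaves exactly the minterms of $\psi$.

## 3. Revising with $e$ spare terms

### 3.1. Description of algorithm

Each index $i\le m$, together with its term, is either *live* or *dead*. The algorithm also maintains *probes*. A probe is a positive set $x$, stored with a set $A\subseteq x$ of *confirmed* variables and a set $V\subseteq\{1,\dots,m\}$ of candidate parents. The hypothesis $h$ is the disjunction of the live terms and the probes.

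The variables of $x\setminus A$ are *open*. An open variable $v$ can be closed in two ways.

- To *drop* $v$, remove it from $x$, and remove from $V$ every $i$ with $v\in t_i$.
- To *confirm* $v$, add it to $A$, and remove from $V$ every $i$ with $v\notin t_i$.

**Algorithm 1** REVISE$(\varphi,e)$

```
1: make every index live; there are no probes
2: while (z = EQ(h)) ≠ "Yes!" do
3:   if z is negative then kill every i with t_i ⊆ z
4:   else if MQ(x ∩ z) = 1 for some probe x then
5:     take one such probe, drop the variables of x \ z, and SETTLE it
6:   else create the probe z, with A = V = ∅, and SETTLE it
```

Reducing a probe all the way to a minterm would be too expensive. SETTLE only closes the variables that many candidates lack. The next counterexample sent to the probe must then eliminate most of its candidates. Put $\delta=(e+1)^{-1/2}$.

**Algorithm 2** SETTLE$(x,A,V)$

```
1: repeat
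2:   if V = ∅ then V = {1, ..., m}
3:   list as v_1, ..., v_ℓ the open variables that are missing
       from t_i for at least δ|V| indices i ∈ V
4:   find the least p ≤ ℓ such that x \ {v_1, ..., v_p} is negative,
       taking p = ℓ + 1 if there is none
5:   drop v_1, ..., v_(p−1); if p ≤ ℓ then confirm v_p
6: until p = ℓ + 1
```

Line 4 is a weighted binary search. One membership query decides whether $p\le j$, so the following classical result applies.

**Proposition 1** (Gilbert & Moore, 1959). *Given positive weights $w_j$ of sum at most 1 on a finite ordered set, one can construct in polynomial time a binary search that identifies each $j$ with at most $\log(1/w_j)+2$ comparisons.*

Let $V_j$ be the set of $i\in V$ for which $v_j$ is the first listed variable in $t_i$. Let $V_{\ell+1}$ be the set of $i\in V$ for which $t_i$ has no listed variable. Line 5 replaces $V$ by exactly $V_p$. We search a set $J$ of possible outcomes with the weights
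$$w_j=\frac{|V_j|}{2|V|}+\frac1{2|J|}.$$
In the general model, $J=\{1,\dots,\ell+1\}$. In the deletions-only model, $J$ consists of $\ell+1$ and those $j$ for which $v_j$ is among the first $e+1$ listed variables of some term of $\varphi$. In that case $|J|\le m(e+1)+1$.

For use in Section 4, the analysis permits two modifications of REVISE.

- It may kill further indices at any time, provided the kills are *safe*, meaning that the first occurrence of a minterm is never killed.
- In Line 6 it may replace $z$ by a positive subset before creating the probe.

### 3.2. Correctness and query complexity

**Lemma 2.** *The following hold throughout the run.*

(a) *Every probe $x$ is positive. Every minterm $T\subseteq x$ is new and contains $A$.*

(b) *No minterm is contained in two probes, so there are at most $e$ probes.*

(c) *There are at most $e$ negative counterexamples.*

**Proof:** Line 3 of REVISE kills only negative terms, so all kills are safe. A positive counterexample contains no live term, and hence contains only new minterms. Probes only shrink, and only to positive sets. A variable $v$ is confirmed only when $x-v$ is negative, in which case every minterm in $x$ contains $v$.

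For (a), it remains to check that $p\in J$ in the deletions-only model. If $p\le\ell$, take a minterm $T\subseteq x\setminus\{v_1,\dots,v_{p-1}\}$. Then $v_p\in T\subseteq t_{\pi(T)}$. The earlier listed variables of $t_{\pi(T)}$ lie outside $T$, so there are at most $e$ of them.

A probe is created only if its intersection with every existing probe is negative. With (1), this gives (b).

A negative counterexample contains no probe, so it kills a live negative term. Such a term was touched by the revision. This gives (c). □

In Line 5 of REVISE, the set $x\cap z$ contains a minterm, so $A\subseteq z$. Also $x\not\subseteq z$, since $h(z)=0$. Thus that line drops at least one variable, and it drops only open variables.

A *phase* of a probe begins when its set $V$ is reset in Line 2 of SETTLE, and lasts until its next reset. It may span several calls of SETTLE.

**Lemma 3.** *All probes together have at most $2e$ phases.*

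**Proof:** Stop the run at any moment and choose a minterm $T$ in each probe. Every variable dropped from that probe lies outside $T$, and every confirmed variable lies in $T$.

In each completed phase, $\pi(T)$ was removed from $V$. The variable that caused the removal lies in $T\,\triangle\,t_{\pi(T)}$. No variable is closed twice, so the probe has had at most $d(T)+1\le 2d(T)$ phases. Now apply Lemma 2(b) and (1). □

Call an iteration of the loop in SETTLE a *round*. Call a round *final* if it has $p=\ell+1$.

**Lemma 4.** *A phase has at most $1+\log m/\log(1/\delta)$ final rounds. All its rounds together use $O(\delta^{-1}\log m+\log\max|J|)$ membership queries.*

**Proof:** Let $m=a_1\ge\dots\ge a_k\ge1$ be the values of $|V|$ at Line 3 in the rounds of the phase. Consider round $j<k$.

If it is not final, it confirms a listed variable, so $a_{j+1}\le(1-\delta)a_j$.

If it is final, then each variable left open was unlisted, and so is missing from fewer than $\delta a_j$ candidates. REVISE drops one of these variables before round $j+1$. Hence $a_{j+1}<\delta a_j$.

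This proves the first claim, and also shows that $k=O(\delta^{-1}\log m)$.

In round $j<k$ we have $|V_p|\ge a_{j+1}$, so the search takes at most $\log(a_j/a_{j+1})+3$ queries. These logarithms sum to at most $\log m$. The last round takes at most $\log|J|+3$ queries. □

**Theorem 5.** *Every monotone DNF can be revised in polynomial time with $e$ spare terms, using $O(B+e\log n)$ queries in the general model and $O(B)$ queries in the deletions-only model.*

**Proof:** By Lemma 2(b), the hypotheses have at most $e$ spare terms.

Each positive counterexample leads to exactly one final round. By Lemmas 3 and 4, there are therefore $O(e\log m/\log(e+1))$ positive counterexamples. Each costs at most $e$ membership queries in Line 4 of REVISE, for a total of $O(B)$. There are at most $e$ negative counterexamples.

SETTLE uses $O(e^{3/2}\log m+e\log\max|J|)$ queries in all. The first summand is $O(B)$. The second is $O(e\log n)$ in the general model and $O(e\log m)$ in the deletions-only model. □

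## 4. Revising with fewer spare terms

With fewer spare terms, probes must take the places of dead terms. We use two procedures to kill terms.

To *screen* $\varphi$, ask $\mathrm{MQ}(t_i)$ for every $i$ before the run. Kill $i$ if $t_i$ is negative, repeats an earlier term, or strictly contains a positive term of $\varphi$. These kills are safe. Afterwards the live terms are positive and pairwise incomparable.

To *anchor* a probe that is about to be created from $z$, go through $i=1,\dots,m$ and replace $z$ by $z\cap t_i$ whenever that set is positive. Then kill every $i$ with $z\subseteq t_i$. These kills are safe because $z$ contains a new minterm.

Each procedure costs $m$ queries.

For the analysis, fix a moment of the run and choose one minterm $T$ in each probe. Call the probe, and $T$, *stuck* if $\pi(T)$ is live. The probes that are not stuck have distinct dead parents. So if $s$ probes are stuck, then $h$ has at most $m+s$ terms.

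### 4.1. What anchoring achieves

**Lemma 6.** *Let $T$ be a minterm in an anchored probe. Every term of $\varphi$ that contains $T$ contains the probe and is dead. If $\varphi$ has been screened and $\pi(T)$ is live, then $T$ and $t_{\pi(T)}$ are incomparable, so $d(T)\ge2$.*

**Proof:** The set $z$ contained $T$ throughout the anchoring. If $T\subseteq t_i$, then $z\cap t_i$ was positive at step $i$, so $z\subseteq t_i$ from then on. This proves the first claim.

A live parent therefore does not contain $T$. It is also positive and different from the minterm $T$, so it is not contained in $T$. □

**Theorem 7.** *Every monotone DNF can be revised in polynomial time with the following numbers of queries.*

(a) *$O(B+(e-r)m)$ in the deletions-only model, with $0\le r\le e$ spare terms.*

(b) *$O(B+(e-r)m+e\log n)$ in the general model, with $e/2\le r\le e$ spare terms.*

(c) *$O(m^2+e\log n)$ in the general model, with no spare terms.*

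**Proof:** (a) Anchor every probe except the first $r$. If $T$ is the minterm of an anchored probe, then $T\subseteq t_{\pi(T)}$. By Lemma 6, the probe is a subset of that term, which is dead. The parents are distinct, so the live terms and the anchored probes together form a revision of $\varphi$ by deletions.

(b) The case $r=e$ is Theorem 5. Otherwise screen $\varphi$, and anchor every probe except the first $2r-e$. At most $2(e-r)$ probes are anchored. If $s$ probes are stuck, then Lemma 6 and (1) give $e\ge2s-(2r-e)$. Hence $s\le r$.

(c) Screen $\varphi$. Then ask $\mathrm{MQ}(t_i\cap t_j)$ for each pair of live terms, and kill both if the answer is 1. This is safe because they are incomparable. Anchor every probe.

Now every term of $h$ contains a minterm, and by Lemmas 2(b) and 6 no two contain the same one. Since $\psi$ has at most $m$ minterms, $h$ has at most $m$ terms. Finally, $B+em=O(m^2)$. □

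### 4.2. One spare term for every three operations

Anchoring makes each stuck probe account for two operations. We now raise this to three on average, with a number of queries still linear in $m$.

Call a new minterm $T$ *simple* if its parent term $t$ is live and $T=t-u+a$ for some $u\in t$ and $a\notin t$. The first step is to identify simple minterms exactly.

**Lemma 8.** *Let $z$ be a positive set that contains no live term. With $O(m+\log n)$ membership queries one can find a positive $z'\subseteq z$ such that any simple minterm contained in $z'$ equals $z'$.*

**Proof:** Start with $A=\emptyset$. Call a live term $t$ *plausible* if $|t\setminus z|=1$ and $|A\setminus t|\le1$. While some $v\in z\setminus A$ lies in some but not all plausible terms, ask $\mathrm{MQ}(z-v)$. Remove $v$ from $z$ if the answer is 1, and add it to $A$ otherwise. Each query increases $|t\setminus z|$ or $|A\setminus t|$ for some plausible $t$, so there are at most $2m$ queries.

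If no plausible term remains, return $z$. Otherwise the set $z_0=(t\cap z)\cup A$ is the same for all plausible $t$. Return $z_0$ if it is positive. If it is not, a binary search between $z_0$ and $z$ finds a positive $z_1\subseteq z$ and a variable $v\in z_1\setminus z_0$ such that $z_0\subseteq z_1$ and $z_1-v$ is negative. Return $z_0+v$ if it is positive, and $z_1$ otherwise.

Suppose the returned set contains a simple minterm $T=t-u+a$. Throughout the loop we had $A\subseteq T\subseteq z$ and $t\not\subseteq z$. So $t$ remained plausible, and $T-a\subseteq z_0\subseteq T$. If $z_0$ is positive, it equals $T$. Otherwise $z_0=T-a$. Then $T\subseteq z_1$ forces $v\in T$, so $v=a$ and $T$ is returned. □

The algorithm now screens $\varphi$. It anchors every new probe and then applies Lemma 8 to it. Whenever $h$ has more than $m+\lfloor e/3\rfloor$ terms, it postpones the equivalence query and runs two tests.

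**Test 1.** For each live term $t$ and each probe $x$ with $|t\setminus x|\ge2$, choose two variables $v\in t\setminus x$ and ask $\mathrm{MQ}(t-v)$ for both.

**Test 2.** For a set $R$, let $k_R$ be the number of probes of the form $R-u$ with $u\in R$. For each $R$ with $k_R\ge2$ and each term $t$ of $\varphi$, live or dead, put
$$W=\{a\in R\setminus t:\ R-a\text{ is a live term}\}.$$
Choose $\min(k_R,\lfloor|W|/2\rfloor)$ disjoint pairs $\{a,a'\}\subseteq W$, and ask $\mathrm{MQ}(R-a-a')$ for each.

In either test, an answer of 1 exhibits a positive set strictly inside a live term. The algorithm kills that term, which is safe, and checks the size of $h$ again.

**Lemma 9.** *If all answers in both tests are 0, then $h$ has at most $m+\lfloor e/3\rfloor$ terms.*

**Proof:** By Lemma 6, every stuck minterm $T$ either is simple or has $d(T)\ge3$. By Lemma 8, a simple one equals its probe.

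For each simple stuck $T$, choose a minterm $S\subseteq t_{\pi(T)}$, and call it the *witness* of $T$. By (N) and screening, $t_{\pi(T)}$ is not itself a minterm, and it strictly contains no positive term of $\varphi$. So $S$ is new. By Lemma 6, $S$ is contained in no probe.

*Claim.* If $S$ is the witness of $k$ minterms, then $d(S)\ge k-1$. If moreover $\pi(S)$ is live, then $d(S)\ge k$.

The lemma follows from the claim. Let $s$ probes be stuck, and let $b$ witnesses have dead parents. Summing $d$ over the stuck minterms and the distinct witnesses gives $e\ge3s-b$. The $b$ dead parents differ from the parents of the probes' minterms. So $h$ has at most $m+s-b\le m+e/3$ terms.

The claim is clear for $k=1$, so let $k\ge2$. Renumber the terms so that the $k$ minterms are $T_j=t_j-u_j+a_j$ for $j=1,\dots,k$. Each $u_j$ lies in $S$, since otherwise $S$ would be strictly contained in the minterm $T_j$.

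Let $j\ne l$. We have $u_l\in t_j\setminus T_l$. If that set had a second element, Test 1 would have tried some $v\ne u_l$ in it. Such a $v$ lies outside $T_l+u_l\supseteq t_l\supseteq S$, so $t_j-v$ would be positive. Therefore
$$t_j\subseteq T_l+u_l=t_l+a_l.$$
Live terms are incomparable, so $t_j\cup t_l=t_l+a_l$. By symmetry this also equals $t_j+a_j$. Hence there is a single set $R$ with
$$t_j=R-a_j,\qquad T_j=R-u_j\qquad(j=1,\dots,k).$$
The $a_j$ are distinct, $S\subseteq R\setminus\{a_1,\dots,a_k\}$, and $k_R\ge k$.

Put $t=t_{\pi(S)}$ and $\alpha=|S\setminus t|$, and let $c$ be the number of $a_j$ outside $t$. Then
$$d(S)\ge\alpha+|t\setminus R|+(k-c). \tag{2}$$
We may assume $\alpha<k$, since otherwise $d(S)\ge k$.

Consider Test 2 for $R$ and $t$. The set $W$ has $\alpha'\le\alpha$ elements in $S$ and at least $c$ elements outside $S$. If $c\ge\alpha+2$, then $|W|\ge2\alpha'+2$, so more than $\alpha'$ disjoint pairs were tried. One of them avoids $S$, and its answer is 1. Consequently $c\le\alpha+1$.

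Now (2) gives $d(S)\ge k-1$. Equality requires $t\subseteq R$ and $c\ge1$. In that case $t\subseteq R-a_j=t_j$ for some $j$. Since $\pi(S)\ne\pi(T_j)$ and live terms are incomparable, $\pi(S)$ is dead. □

**Theorem 10.** *In the general model, every monotone DNF can be revised in polynomial time with $\lfloor e/3\rfloor$ spare terms and $O(e^3m+e\log n)$ queries.*

**Proof:** By Lemma 9, every run of the tests kills a term. The hypothesis grows only when a probe is created, so the tests are run at most $e$ times.

Any two probes counted by $k_R$ have union $R$. Thus the sum of $k_R$ over the sets with $k_R\ge2$ is at most $e^2$, and one run takes $O(e^2m)$ queries. Screening, anchoring and Lemma 8 take $O(em+e\log n)$ queries in all. The remaining queries are counted in Theorem 5. □

## 5. Hard monotone DNF formulas

One adversary serves for all three constructions of this section. Fix a nonempty set of possible targets. Given a list of instances, say that a target *survives* if it rejects all of them.

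**Lemma 11.** *Suppose that, for every list of fewer than $q$ instances that has a survivor, the conjunction of the survivors has more than $m+r$ minterms. Then revision with $r$ spare terms takes at least $q$ queries.*

**Proof:** The adversary starts with the empty list. Let $f$ be the conjunction of the current survivors. It answers $\mathrm{MQ}(x)$ with $f(x)$. While the list has fewer than $q$ instances, every permitted hypothesis differs from $f$ on some $x$. The adversary returns that $x$ as a counterexample, with label $f(x)$.

A label 1 is correct for all survivors. After a label 0, the adversary adds $x$ to the list, and some target still survives. □

It is convenient to describe terms and instances by their *zero sets*, the sets of variables of the construction that they lack. An instance satisfies a term when its zero set is contained in that of the term. Call a zero set *forced* if all survivors accept it. The minterms in Lemma 11 correspond to the maximal forced sets.

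The first construction extends the hard formula of Goldsmith, Sloan, and Turán.

**Theorem 12.** *Let $r<e$ and $n\ge m+e$. In either model, some $m$-term formula requires $(e-r)(m-e)$ queries.*

**Proof:** Use the variables $x_1,\dots,x_m,y_1,\dots,y_e$, and give $t_i$ the zero set $\{x_i\}$. For each injection $\sigma:\{1,\dots,e\}\to\{1,\dots,m\}$, form a target by deleting $y_j$ from $t_{\sigma(j)}$ for every $j$. This target accepts exactly the zero sets of size at most one and the pairs $\{x_{\sigma(j)},y_j\}$.

Fix a survivor $\sigma$, and suppose that its pair containing $y_j$ is forced. Changing $\sigma(j)$ to an index $i$ outside the image of $\sigma$ cannot give a survivor. So $\{x_i,y_j\}$ is on the list for each of these $m-e$ indices.

A list shorter than $(e-r)(m-e)$ therefore forces fewer than $e-r$ pairs. These pairs are disjoint, and all $m+e$ singletons are forced. Hence there are more than $m+r$ maximal forced sets. □

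**Theorem 13.** *Let $r<\lfloor e/3\rfloor$ and $n\ge m+e$. In the general model, some $m$-term formula requires $\binom{m-2r-2}{2}$ queries.*

**Proof:** Put $s=r+1$. Use the variables $x_1,\dots,x_m,y_1,\dots,y_s$, and again give $t_i$ the zero set $\{x_i\}$.

To form a target, choose $s$ disjoint pairs $\{i_j,i'_j\}$ of indices. Change the zero set of term $i_j$ to $\{x_{i_j},x_{i'_j}\}$, and that of term $i'_j$ to $\{y_j\}$. This takes $3s\le e$ operations. The target accepts exactly the zero sets of size at most one and the $s$ chosen pairs.

Let the list be shorter than $\binom{m-2s}{2}$. Then any $m-2s$ of the $x_i$ include an unlisted pair, so we can greedily find $s+1$ disjoint unlisted pairs. Any $s$ of these give a survivor, so no pair is forced. The maximal forced sets are the $m+s>m+r$ singletons. □

**Theorem 14.** *Let $e\ge2$, $n>m\ge e^2$, and $L=\lfloor\log m/\log e\rfloor$. If $r\le eL/2$, then in either model some $m$-term formula requires $e(e-1)L/8$ queries.*

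**Proof:** Take a variable $y$ and a set $X$ of $eL$ variables, arranged in $L\ge2$ levels of size $e$. A *transversal* is a subset of $X$ with one variable from each level. The formula has one term for each transversal, with that transversal as its zero set in $X+y$.

Pad it with $m-e^L$ terms, each consisting of a fresh variable. These contribute exactly $m-e^L$ minterms to every conjunction of targets. So it suffices to find more than $e^L+r$ maximal forced subsets of $X+y$.

To form a target, partition $X$ into $e$ transversals, called *classes*, and delete $y$ from their terms. All targets agree on zero sets without $y$. A target accepts $Z+y$ exactly when $Z$ lies within one class.

Fix a list shorter than $e(e-1)L/8$ and one surviving partition. From each listed set $Z+y$, choose two elements of $Z$ in different classes, and join them by an edge. Call the resulting graph $G$. Every target whose classes are independent in $G$ survives.

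Two variables $u,v$ on the same level can be exchanged between their classes. Call $\{u,v\}$ *blocked* if $G$ joins one of them to the class of the other. Exchanging an unblocked pair gives a survivor.

Each edge blocks at most two pairs. So the number of variables all of whose $e-1$ pairs are blocked is at most $4|E(G)|/(e-1)<eL/2$. Each of the other variables $v$ can be separated from all its classmates by an unblocked exchange. For each of these, $\{v,y\}$ is a maximal forced set, and there are more than $eL/2\ge r$ of them.

Finally, all transversals are forced, and no forced set contains two of them. They yield $e^L$ maximal forced sets, which differ from the sets $\{v,y\}$ because $L\ge2$. □

**Theorem 15.** *For $e\ge2$ and $e^2\le m\le n/2$, all the bounds of Table 1 hold.*

**Proof:** The upper bounds are Theorems 7 and 10. Theorems 12, 13 and 14 give the lower bounds $\Omega((e-r)m)$, $\Omega(m^2)$ and $\Omega(B)$ in the required ranges.

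It remains to prove $\Omega(e\log n)$ in the general model. Let $\varphi$ be a disjunction of $m$ variables, and form targets by adding at most $e$ of the other variables to its first term. Conjunctions of at most $e$ out of $N$ variables have VC dimension at least $e\lfloor\log(N/e)\rfloor$ (Littlestone, 1988, in dual form). For $N=n-m$ this is $\Omega(e\log n)$. Learning with membership and arbitrary equivalence queries takes at least a constant times the VC dimension (Maass & Turán, 1992). □

## 6. The limits of spare terms

### 6.1. Very many spare terms

**Theorem 16.** *Let $\log m\le e\le m^{1/10}$, $r\le2^{m^{1/10}}$, and $n\ge2(m+r)$. In either model, some $m$-term monotone DNF requires $\Omega(e^2\log m/\log^2e)$ queries with $r$ spare terms.*

**Proof:** We may assume that $m$, and hence $e$, is large. Let $X$ be a set of $N=2(m+r)-1$ variables, and put
$$p=\frac{30\log e}{e},\quad K=\left\lfloor\frac{\log m}{100p^2}\right\rfloor,\quad \Delta=\left\lfloor\frac1{2p}\right\rfloor,\quad L=\frac{\log m}{90\log e}+1.$$
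Then $L\le K$ and $2K\le e^3\le m^{3/10}$. We show that $K$ queries do not suffice.

*The formula.* We choose $C_1,\dots,C_m\subseteq X$ so that the following hold for every graph $G$ on $X$ with at most $K$ edges.

(i) Every independent set $I$ of size at most $L$ lies in an independent $C_i$.

(ii) For every nonempty set $U$ of at most $K$ vertices of degree less than $\Delta$, some independent $C_i$ contains at least $p|U|/4$ vertices of $U$.

For (i), include each vertex in a random set with probability $1/e^3$. The set contains $I$ and no other non-isolated vertex with probability at least $e^{-3L}(1-1/e^3)^{2K}\ge m^{-1/3}/4$.

For (ii), include each vertex in a random set $C$ with probability $p$. Let $E$ be the event that $C$ is independent. Decreasing events are nonnegatively correlated under a product measure (Harris, 1960). Hence $\Pr[E]\ge(1-p^2)^K\ge m^{-1/50}$, and for $v\in U$,
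$$\Pr[v\in C\text{ and }E]\ \ge\ p(1-p)^\Delta\Pr[C-v\text{ is independent}]\ \ge\ \tfrac p2\Pr[E].$$
Given $E$, the fraction $|C\cap U|/|U|$ therefore has mean at least $p/2$. So it is at least $p/4$ with conditional probability at least $p/4$. Thus $C$ meets requirement (ii) with probability at least $(p/4)m^{-1/50}\ge m^{-1/3}/4$.

Draw the $m$ sets independently, at least $\lfloor m/2\rfloor$ of each kind. Each requirement fails with probability $\exp(-\Omega(m^{2/3}))$. There are at most $N^{4K}=\exp(O(m^{2/5}))$ requirements, so suitable sets exist.

Take one more variable $y$, and let $t_i$ have zero set $C_i$ in $X+y$. The targets delete $y$ from at most $e$ terms.

*The adversary.* It keeps a graph $G$, a set $P$ of promised vertices, and a partial coloring with $\lfloor e/2\rfloor$ colors. All are initially empty. Call $Z\subseteq X$ *acceptable* if $|Z|\le1$ or all its vertices carry the same color.

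A membership query whose zero set omits $y$ is answered by $\varphi$. One with zero set $Z+y$ is answered 1 if $Z$ is acceptable; if $Z$ is a singleton, its vertex joins $P$. Otherwise the answer is 0, and two vertices of $Z$ that do not share a color are joined in $G$.

When a vertex reaches degree $\Delta$, it receives the least used color among those absent from its neighbors. At least $e/4$ colors are available, and at most $2K/\Delta\le8Kp$ vertices are ever colored. So every color class is independent and has size at most $32Kp/e+1\le L$.

For an equivalence query, consider the hypothesis terms with zero sets of the form $Z+y$. If some such $Z$ is unacceptable, treat it as above and return it as a negative counterexample. Otherwise these sets cover at most $m+r+2K<N$ vertices. Choose an uncovered vertex $v$, add it to $P$, and return the zero set $\{v,y\}$ as a positive counterexample. Variables outside $X+y$ are turned on in all counterexamples.

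*Consistency.* After $K$ queries, use (i) to choose an independent $C_i$ containing each color class. Then apply (ii) up to $\lfloor e/2\rfloor$ times to the uncolored vertices of $P$ not yet covered. This covers them all, since
$$K(1-p/4)^{\lfloor e/2\rfloor}\le K/e^3<1.$$
Deleting $y$ from the chosen terms gives a target consistent with every answer. □

### 6.2. Non-monotone formulas

For monotone DNF, one spare term handles one deletion. For arbitrary DNF, even $m^{\Omega(1)}$ spare terms may not.

**Theorem 17.** *For every $k\ge2$ there is a DNF with $O(k^3)$ variables and $m=O(k^5)$ terms for which locating one deleted literal takes at least $k$ queries, even if all DNFs with at most $m+k$ terms are permitted as hypotheses.*

**Proof:** Use variables $u$, $y_i$, $z_i$ and $w_{a,i}$, for $i\le k^2$ and $a\le k$. Call $i$ *excused* if some $w_{a,i}$ is 1. Let $D$ be the condition that for each $a$ at most one $w_{a,i}$ is 1, and that all unexcused $z_i$ have a common value.

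Let $\mu$ be a DNF for $\neg D$ with the fewest possible terms. Listing the possible violations of $D$ shows that its number of terms is $|\mu|=O(k^5)$. Put
$$\varphi=\mu\vee\bigvee_i u\,y_i\,z_i,$$
so that $m=|\mu|+k^2$. The target $\psi_i$ deletes $y_i$.

Let $f$ accept an instance if $\varphi$ does, or if $u=1$, $D$ holds and the common value is 1. On each instance, at most $k$ of the $k^2$ targets disagree with $f$. The adversary can therefore answer $k-1$ queries according to $f$, provided that no permitted hypothesis computes $f$.

Suppose that one does. Setting $u$ and all $y_i$ to 0 turns $f$ into $\neg D$. So at least $|\mu|$ terms contain none of these variables unnegated, and those terms accept no instance satisfying $D$.

For each $i$, the instance with only $u,y_i,z_i,w_{1,i}$ on is accepted, and it is rejected once $y_i$ is turned off. This accounts for $k^2$ further terms, each containing an unnegated $y_i$.

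At most $k$ terms remain. From each that has an unnegated $z_i$, choose one such index $i$. Excuse the chosen indices, set their $z_i$ to 0, and set all other $z_i$ to 1. Set $u=1$ and all $y_i=0$. Then $f$ accepts, and the accepting term must be a remaining term with no unnegated $z_i$. That term still accepts when all $z_i$ are set to 0, whereas $f$ rejects. This is a contradiction. □

## 7. Open problems

Two gaps remain. For $\lfloor e/3\rfloor\le r<e/2$ in the general model, the coefficient of $m$ lies between $\Omega(e)$ and $O(e^3)$. For very large $r$, Theorems 5 and 16 differ by a factor of $\log e$. We also do not know whether the two thresholds stay in the same places for randomized algorithms.

Our bounds concern the worst formula with $m$ terms. Each individual formula has its own least number of spare terms that permits efficient revision, and by Theorem 5 this number is at most $e$. It would be interesting to read it off from the way the terms overlap.
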